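\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\tn}{\widehat{\theta}_\la}
\newcommand{\Ln}{\widehat{L}}
\newcommand{\Ho}{\mathbf{H}}
\newcommand{\Go}{\mathbf{G}}
\newcommand{\bias}{\mathsf{Bias}}
\newcommand{\ebias}{\overline{\mathsf{Bias}}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Bo}{\mathsf{B}_1^\star}
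\newcommand{\Bt}{\mathsf{B}_2^\star}
\newcommand{\B}{\mathsf{B}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\nm}{\mathsf{t}}
\newcommand{\Lc}{\mathsf{L}}
\newcommand{\Qc}{\mathsf{Q}}
\newcommand{\RT}{R\|\ts\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Beyond the Dikin Ellipsoid: Fast Rates for Regularized Empirical Risk Minimization without Exponential Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization with a generalized self-concordant loss and a squared Hilbert norm penalty. Marteau-Ferey, Ostrovskii, Bach and Rudi proved a bias-variance bound for this estimator. Its constants are exponential in the norm of the optimal predictor unless the bias is below the Dikin radius, and it needs a sample size proportional to the degrees of freedom divided by the square of that radius. We remove both restrictions. For losses of bounded curvature, which include all of their examples, the constants in the variance and in the sample size become universal, and the constant in the bias becomes linear in the norm, which is optimal. For scalar and finite-output models, the degrees of freedom in the sample size are replaced by the corresponding operator norm, up to a logarithm. In particular, well-specified logistic and softmax regression obey the bound from the same sample size as least-squares, for every bounded design. Without bounded curvature an exponential factor is unavoidable, and we determine its exponent.
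\end{abstract}

\section{Introduction}

Ridge regression, smoothing splines and kernel logistic regression rest on the same estimation principle. Given independent observations $z_1,\dots,z_n$ with a common law and convex losses $\ell_z$ on a Hilbert space $\hh$, one computes
\begin{equation}\label{eq:erm}
\tn=\argmin_{\theta\in\hh}\ \Ln_\la(\theta),\qquad
\Ln_\la(\theta)=\frac1n\sum_{i=1}^n\ell_{z_i}(\theta)+\frac\la2\|\theta\|^2 .
\end{equation}
We seek dimension-free bounds on the excess risk $L(\tn)-L(\ts)$, where $L$ is the expected loss and $\ts$ is a minimizer of $L$.

For the square loss, the excess risk is at most a multiple of $\bias_\la^2+\df_\la/n$, where $\df_\la$ denotes the degrees of freedom, as soon as $n$ is of order $\la^{-1}\log(1/\la)$ \cite{CDV,HKZ}. Marteau-Ferey, Ostrovskii, Bach and Rudi \cite{MOBR} extended this decomposition to generalized self-concordant losses. With the notation of Sec.~\ref{sec:main}, their main theorem \cite[Thm.~4]{MOBR} states that if $\la\leq\Bt$ and
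\begin{equation}\label{eq:oldcond}
n\geq\triangle_1\frac{\Bt}{\la}\log\frac{8\square_1^2\Bt}{\la\delta},\qquad
n\geq\triangle_2\,\frac{\df_\la\vee((\Bo)^2/\Bt)}{\rr_\la^2}\log\frac2\delta,
\end{equation}
then with probability at least $1-2\delta$,
\begin{equation}\label{eq:old}
L(\tn)-L(\ts)\leq \mathsf C_{\rm bias}\,\bias_\la^2+\mathsf C_{\rm var}\,\frac{\df_\la\vee((\Bo)^2/\Bt)}{n}\log\frac2\delta .
\end{equation}
Their proof replaces the risk by its quadratic approximation. This is accurate on the Dikin ellipsoid, whose radius $\rr_\la$ can be as small as $\sqrt\la/R$, where $R$ is the self-concordance constant. The localization has two costs that are absent from least-squares.
\begin{itemize}
\item[(a)] The constants in \eqref{eq:oldcond} and \eqref{eq:old} are shown to be universal only when $\bias_\la\leq\rr_\la/2$. Otherwise their bounds contain factors up to $e^{6\RT}$ in the risk and $e^{8\RT}$ in the sample size.
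\item[(b)] The second condition in \eqref{eq:oldcond} can demand $n\gtrsim R^2\df_\la/\la$. Up to a logarithm, this is $\df_\la$ times the least-squares requirement.
\end{itemize}

Our goal is to remove both costs. Suppose that the Hessians of the losses have uniformly bounded trace, as is the case in every example of \cite{MOBR}. We prove a bound of the form \eqref{eq:old} in which $\mathsf C_{\rm var}$ and the sample size constants are universal, and $\mathsf C_{\rm bias}=O(1+\RT)$. The confidence term is added to $\df_\la$ instead of multiplying it. For scalar and finite-output models, the trace $\df_\la$ in the sample size is replaced by an operator norm, up to a logarithm. This norm is at most one in a well-specified model.

We also treat the assumptions of \cite{MOBR} with nothing added. There the sample size constants are again universal, and the exponential factor in the risk drops to $e^{\RT}$. Lower bounds show that neither the linear factor in the first result nor the exponent in the second can be improved.

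The proof of the main theorem does not compare the Hessians at $\tn$ and $\ts$, and the estimator may lie far outside the Dikin ellipsoid. We only require the \emph{Newton step} at $\ts$, computed with a suitable regularization, to be small at most data points. This step is explicit and linear in the observed gradients.

Sec.~\ref{sec:main} gives the assumptions and an informal statement. Sec.~\ref{sec:source} treats the bias and source conditions. Sec.~\ref{sec:general} gives the general bound and the rates under a capacity condition. Sec.~\ref{sec:sharp} covers unbounded curvature and the lower bounds. Sec.~\ref{sec:sketch} outlines the argument, and the appendix contains the complete proofs.

\subsection{Related work}

\paragraph{Fast rates through self-concordance.}
The statistical use of generalized self-concordance goes back to Bach \cite{Bach10}, and was developed in finite dimension by Ostrovskii and Bach \cite{OB}. The framework used here, including the bias, the degrees of freedom and the Dikin radius, is that of \cite{MOBR}. It has since been applied to Nystr\"om approximations \cite{MBR}, iterated Tikhonov regularization \cite{BMR} and density ratio estimation \cite{ZKP}. These works build on the same localization. We know of no sharper bound than \eqref{eq:old} for the estimator \eqref{eq:erm} in this generality. Sharp results for unregularized logistic regression are available in finite dimension, under Gaussian or regularity assumptions on the design \cite{CLM}. We assume only that the design is bounded.

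\paragraph{Exponential constants in logistic regression.}
Hazan, Koren and Levy \cite{HKL} showed that, under misspecification, proper estimators cannot reach the rate $d/n$ with constants polynomial in $\RT$. Our results are compatible with this, because $\df_\la$ is then not bounded by the dimension $d$. Improper estimators escape the lower bound \cite{Foster,MG}. In particular, the estimator of Mourtada and Ga\"iffas \cite{MG} has expected excess risk $O((d+R^2\|\ts\|^2)/n)$. For logistic bandits, Faury et al.\ \cite{Faury} used self-concordance to get confidence sets with polynomial dependence on the norm. These concern well-specified models and measure the error on the observed design, with a log-determinant in place of $\df_\la$.

\paragraph{Origin of the tools.}
One step of Proposition~\ref{prop:cs} is the gradient expansion used by Bach \cite{Bach14}. Proposition~\ref{prop:iso} is an optimistic rate in the sense of Srebro, Sridharan and Tewari \cite{SST}, whose bound covers general scalar classes with a factor $\log^3n$. We need a version for Hilbert balls with vector arguments and a single logarithm, as in the quadratic case \cite{Rudelson,Tropp}. Its proof combines the Gaussian perturbations of margin bounds \cite{LST}, mutual information on a double sample \cite{SZ}, and a summation of information over scales as in \cite{AAV,Liu}. The Gaussian channel and its posterior are also used to study majorizing measures in \cite{Zadik}. Our Lemma~\ref{lem:coupling} plays the role that Talagrand's ellipsoid theorem \cite{Talagrand} has in chaining.

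\section{Main Assumptions and Results}\label{sec:main}

Let $\hh$ be a separable Hilbert space, let $Z$ have law $\rho$ on a Polish space $\mathcal Z$, and put $L(\theta)=\E[\ell_Z(\theta)]$. We write $\|h\|_{\mathbf A}=\|\mathbf A^{1/2}h\|$ for a positive semidefinite operator $\mathbf A$. All functions of $z$ in the assumptions are taken to be measurable. We discard a null set so that almost sure bounds hold for every $z$. The first five assumptions are those of \cite{MOBR}.

\begin{ass}[Sampling]\label{a:iid}
The observations $z_1,\dots,z_n$ are independent copies of $Z$.
\end{ass}

\begin{ass}[Generalized self-concordance]\label{a:gsc}
Each $\ell_z$ is convex and three times differentiable. For some nonempty set $\varphi(z)\subset\hh$ and all $\theta,h,k\in\hh$,
\[
|\nabla^3\ell_z(\theta)[k,h,h]|\leq\nm_z(k)\,\nabla^2\ell_z(\theta)[h,h],\qquad\text{where }\ \nm_z(k)=\sup_{g\in\varphi(z)}|g\cdot k| .
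\]
\end{ass}

\begin{ass}[Boundedness]
For some $R\geq0$, all $z$ and all $g\in\varphi(z)$, we have $\|g\|\leq R$.
\end{ass}

\begin{ass}[Values at the origin]\label{a:zero}
The maps $z\mapsto\ell_z(0)$, $z\mapsto\nabla\ell_z(0)$ and $z\mapsto\Tr\nabla^2\ell_z(0)$ are bounded.
\end{ass}

\begin{ass}[Minimizer]\label{a:min}
The risk $L$ attains its infimum at some $\ts\in\hh$.
\end{ass}

These assumptions imply that $L$ can be differentiated twice under the expectation, and that Assumption~\ref{a:zero} holds with any point in place of $0$ \cite[App.~A and G.1]{MOBR}. Thus
\[
\Bo=\sup_z\|\nabla\ell_z(\ts)\|,\qquad \Bt=\sup_z\Tr\nabla^2\ell_z(\ts)
\]
are finite. We set $\nm(k)=\sup_z\nm_z(k)\leq R\|k\|$, and we let $K\in\{1,2,\dots,\infty\}$ bound the cardinality of the sets $\varphi(z)$. Except in Sec.~\ref{sec:sharp}, we use one more assumption.

\begin{ass}[Bounded curvature]\label{a:curv}
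For some $\B>0$, all $z$ and all $\theta$, we have $\Tr\nabla^2\ell_z(\theta)\leq\B$.
\end{ass}

\begin{example}[Checking the assumptions]\label{ex:losses}
Let $z=(x,y)$ and let the features $\Phi$ have norm at most $\bar R$. The losses considered in \cite{MOBR} are listed below. All satisfy Assumption~\ref{a:curv} with $\B=\bar R^2$.
\begin{itemize}
\item The losses $\psi(y-\theta\cdot\Phi(x))$, with $\psi(t)$ equal to $t^2/2$, $\sqrt{1+t^2}-1$ or $\log\cosh t$. Here $\varphi(z)$ is $\{0\}$, $\{3\Phi(x)\}$ or $\{2\Phi(x)\}$ respectively, so $K=1$.
\item The logistic loss $\log(1+e^{-y\theta\cdot\Phi(x)})$, with $\varphi(z)=\{\Phi(x)\}$ and $K=1$.
\item The generalized linear models $-\theta\cdot\Phi(x,y)+\log\int e^{\theta\cdot\Phi(x,y')}d\pi(y')$, with $\varphi(z)=\{2\Phi(x,y'):y'\in\mathcal Y\}$. Their Hessian is a covariance operator of $\Phi(x,\cdot)$. For softmax regression, $K$ is the number of classes.
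\end{itemize}
\end{example}

\begin{definition}[Bias, degrees of freedom, noise level]
Let $\Ho=\E[\nabla^2\ell_Z(\ts)]$, $\Ho_\la=\Ho+\la I$ and $\Go=\E[\nabla\ell_Z(\ts)\otimes\nabla\ell_Z(\ts)]$. As in \cite{MOBR}, set
\[
\bias_\la=\la\|\ts\|_{\Ho_\la^{-1}},\qquad
\df_\la=\Tr\big(\Ho_\la^{-1/2}\Go\Ho_\la^{-1/2}\big),\qquad
\frac1{\rr_\la}=\sup_z\sup_{g\in\varphi(z)}\|g\|_{\Ho_\la^{-1}} .
\]
In addition, define
\[
\sn_\la=\big\|\Ho_\la^{-1/2}\Go\Ho_\la^{-1/2}\big\|,\qquad
\mm_\la=\frac{\sn_\la}{\rr_\la^2}+\frac{\Bo}{\sqrt\la\,\rr_\la}.
\]
\end{definition}

We always have
\begin{equation}\label{eq:trivial}
\sn_\la\leq\df_\la\leq\frac{(\Bo)^2}{\la},\qquad \frac1{\rr_\la}\leq\frac R{\sqrt\la},\qquad \mm_\la\leq\frac{R^2\sn_\la+R\Bo}{\la}.
\end{equation}
For a well-specified likelihood, $\Go=\Ho$ and hence $\sn_\la\leq1$, however large $\df_\la$ is.

Throughout, $\delta\in(0,1/2]$ and $\Lambda=\log(3/\delta)$. The letter $C$ denotes one fixed universal constant. We have not optimized it, and it is much larger than the numerical constants in \cite{MOBR}: the proofs work with $C=10^{11}$.

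\begin{theorem}[General bound, informal]
Under Assumptions~\ref{a:iid}--\ref{a:curv}, if $\la\leq\B$ and
\[
n\gtrsim\Big(\frac\B\la+\mm_\la\Big)\log\frac{K\B}{\la\delta},
\]
then with probability at least $1-\delta$,
\[
L(\tn)-L(\ts)\lesssim(1+\RT)\,\bias_\la^2+\frac{\df_\la}{n}+\Big(\sn_\la+\frac{(\Bo)^2}{\B}\Big)\frac{\log(1/\delta)}{n}.
\]
The hidden constants are universal.
\end{theorem}

The precise version is Theorem~\ref{thm:general}, which also covers $K=\infty$. Table~\ref{tab} compares the constants.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Result & Assumptions & Sample size & Bias & Variance\\
\midrule
\cite[Thm.~4, App.~D]{MOBR} & 1--5 & $(1+a)^2e^{8a}$ & $e^{4a}$ & $e^{6a}$\\
Theorem~\ref{thm:unbounded} & 1--5 & $1$ & $(1+a)e^{a}$ & $e^{a}$\\
Theorem~\ref{thm:general} & 1--6 & $1$ & $1+a$ & $1$\\
\bottomrule
\end{tabular}
\caption{Dependence of the constants on $a=\RT$ when $\bias_\la>\rr_\la/2$, up to universal factors.}\label{tab}
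\end{table}

\section{Rates with a Source Condition}\label{sec:source}

For least-squares, regularization moves the optimum by $-\la\Ho_\la^{-1}\ts$. We measure this vector in the seminorm $\nm$, which for logistic regression is the supremum norm of the prediction. If it is too large, we increase the regularization inside the inverse.

\begin{definition}[Effective bias]\label{def:ebias}
Let $\nu$ be the smallest number in $[\la,\infty)$ with $\nm(\la\Ho_\nu^{-1}\ts)\leq1/2$, and set
\[
\ebias_\la^{\,2}=\la\nu\,\|\ts\|^2_{\Ho_\nu^{-1}} .
\]
\end{definition}

Thus $\ebias_\la=\bias_\la$ whenever $\nm(\la\Ho_\la^{-1}\ts)\leq1/2$. In general the ratio of the squares is at most linear in $\RT$.

\begin{lemma}\label{lem:bias}
Let $\kappa_\la=1$ if $\bias_\la\leq\rr_\la/2$, and $\kappa_\la=\min\{2\RT,\,4R^2\bias_\la^2/\la\}$ otherwise. Then
\[
\ebias_\la^{\,2}\leq\min\big\{\la\|\ts\|^2,\ \kappa_\la\bias_\la^2\big\}.
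\]
\end{lemma}

Our first bound requires only the sample size of least-squares. It is proved in App.~\ref{app:final}.

\begin{theorem}[Decomposition with effective bias]\label{thm:basic}
Under Assumptions~\ref{a:iid}--\ref{a:curv}, suppose that
\begin{equation}\label{eq:C1}
0<\la\leq\B,\qquad n\geq C\,\frac\B\la\log\frac{3\B}{\la\delta}.
\end{equation}
Then with probability at least $1-\delta$,
\[
L(\tn)-L(\ts)\leq320\,\ebias_\la^{\,2}+960\,\frac{(\Bo)^2}{\la n}\,\Lambda .
\]
\end{theorem}

The corresponding result \cite[Thm.~3]{MOBR} has exponential constants when the bias exceeds $\rr_\la/2$, and it also needs $n\gtrsim(R\Bo/\la)^2$. Bounding $\ebias_\la^{\,2}$ by $\la\|\ts\|^2$ gives the familiar slow rate $n^{-1/2}$ \cite{SSS}. Faster rates come from regularity of $\ts$.

\begin{ass}[Source condition]\label{a:source}
For some $r\in[0,1/2]$ and $\Lc>0$, we have $\ts=\Ho^rv_0$ with $\|v_0\|\leq\Lc$.
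\end{ass}

The case $r=0$ is allowed and means $\|\ts\|\leq\Lc$. We show in App.~\ref{app:bias} that
\begin{equation}\label{eq:sourcebias}
\ebias_\la^{\,2}\leq\mathsf w_\la\Lc^2\la^{1+2r},\qquad\text{where }\ \mathsf w_\la=\max\{1,2R\Lc\la^r\}^{2r/(1-r)} .
\end{equation}
The factor $\mathsf w_\la$ is at most quadratic in $R\Lc\la^r$, and it equals one when $r=0$.

\begin{corollary}[Rates with a source condition]\label{cor:source}
Under Assumptions~\ref{a:iid}--\ref{a:source}, let $\gamma=\frac{1+2r}{2+2r}$ and $\la=((\Bo)^2/(\Lc^2n))^{1/(2+2r)}$. If \eqref{eq:C1} holds, then with probability at least $1-\delta$,
\[
L(\tn)-L(\ts)\leq320\,(\mathsf w_\la+3\Lambda)\,\Lc^{2(1-\gamma)}(\Bo)^{2\gamma}\,n^{-\gamma}.
\]
\end{corollary}

The rates in \cite[Cor.~2 and 3]{MOBR} require $r>0$ and $\la\leq(2R\Lc\log\frac2\delta)^{-1/r}$. When $R\Lc\geq1$, this makes their threshold on $n$ exponential in $1/r$. No such condition appears here.

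\section{Fast Rates with Source and Capacity Conditions}\label{sec:general}

We now refine the variance. For $\mu\geq\la$, let
\begin{equation}\label{eq:var}
\Var_{\la,\mu}=\frac\mu\la\cdot\frac{\df_\mu+\sn_\mu\Lambda}{n}+\frac{(\Bo)^2\Lambda^2}{\la n^2}.
\end{equation}
The principal case is $\mu=\la$. Under \eqref{eq:C1}, the last term is at most $(\Bo)^2\Lambda/(\B n)$. Our main result is the following, proved in App.~\ref{app:final}.

\begin{theorem}[General bound]\label{thm:general}
Under Assumptions~\ref{a:iid}--\ref{a:curv}, suppose that \eqref{eq:C1} holds and that $\mu\geq\la$ satisfies
\begin{equation}\label{eq:C2}
n\geq C\left(\mm_\mu\Lambda+\min\Big\{\frac{\df_\mu}{\rr_\mu^2},\ \mm_\mu\log\frac{K\B}{\la}\Big\}\right),
\end{equation}
where the minimum means its first entry if $K=\infty$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
L(\tn)-L(\ts)+\frac\la2\|\tn-\ts\|^2\leq320\,\big(\ebias_\la^{\,2}+\Var_{\la,\mu}\big).
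\end{equation}
\end{theorem}

To compare with \eqref{eq:oldcond} and \eqref{eq:old}, take $\mu=\la$. Condition \eqref{eq:C1} is the first condition of \eqref{eq:oldcond}, with $\B$ in place of $\Bt$ and a universal constant. Since
\begin{equation}\label{eq:compare}
\mm_\la\leq\frac{\df_\la}{\rr_\la^2}+\frac{(\Bo)^2/\Bt}{2\rr_\la^2}+\frac{\Bt}{2\la},
\end{equation}
condition \eqref{eq:C2} follows from \eqref{eq:oldcond} up to a universal factor, for every $K$. The variance $\Var_{\la,\la}$ is at most $3(\df_\la\vee((\Bo)^2/\Bt))\Lambda/n$, and the bias is controlled by Lemma~\ref{lem:bias}. If \eqref{eq:C2} fails at $\mu=\la$, it still holds for all large $\mu$, so the theorem gives a bound whenever \eqref{eq:C1} holds.

For finite $K$, condition \eqref{eq:C2} can be much weaker than \eqref{eq:oldcond}.

\begin{corollary}[Logistic and softmax regression]\label{cor:glm}
Consider well-specified logistic or softmax regression with bounded features, as in Example~\ref{ex:losses}. If $0<\la\leq R^2$ and
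\[
n\geq2C\,\frac{R^2}{\la}\log\frac{3KR^2}{\la\delta},
\]
then with probability at least $1-\delta$,
\[
L(\tn)-L(\ts)\leq320\left(\min\big\{\la\|\ts\|^2,\kappa_\la\bias_\la^2\big\}+\frac{\Tr(\Ho\Ho_\la^{-1})+2\Lambda}{n}\right).
\]
\end{corollary}

\begin{example}[Finite dimension]
In $\R^d$, take $\la=2CR^2\log(3Kn/\delta)/n$, with $n$ large enough that $\la\leq R^2$. For every bounded design, Corollary~\ref{cor:glm} bounds the excess risk by a universal multiple of
\[
\frac{d+\log(1/\delta)+R^2\|\ts\|^2\log(Kn/\delta)}{n}.
\]
To see the gain in sample size, consider logistic regression with $\Phi(x)$ uniform on the canonical basis, $\|\ts\|_\infty\leq1$ and $\la=1/d$. Then $\df_\la$ and $\rr_\la^{-2}$ are both of order $d$. At fixed confidence, \eqref{eq:oldcond} requires $n\gtrsim d^2$, whereas Corollary~\ref{cor:glm} requires $n\gtrsim d\log d$.
\end{example}

\begin{ass}[Capacity condition]\label{a:cap}
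For some $\alpha\geq1$ and $\Qc>0$, we have $\df_\mu\leq\Qc^2\mu^{-1/\alpha}$ for all $\mu>0$.
\end{ass}

\begin{corollary}[Rates with source and capacity conditions]\label{cor:cap}
Under Assumptions~\ref{a:iid}--\ref{a:cap}, set
\[
\gamma=\frac{\alpha(1+2r)}{1+\alpha(1+2r)},\qquad
\la=\Big(\frac{\Qc^2}{\Lc^2n}\Big)^{\frac{\alpha}{1+\alpha(1+2r)}},\qquad
\mathsf e_n=\Lc^{2(1-\gamma)}\Qc^{2\gamma}n^{-\gamma},
\]
and assume \eqref{eq:C1}. Each of the following bounds holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If \eqref{eq:C2} holds with $\mu=\la$, then
\[
L(\tn)-L(\ts)\leq320(1+\mathsf w_\la)\,\mathsf e_n+320\Big(\sn_\la+\frac{(\Bo)^2}{\B}\Big)\frac\Lambda n .
\]
\item[(b)] If $n\geq2CR\Bo\Lambda/\la$, then, with $M=\max\{1,4CR^2\Lc^2\la^{2r}\Lambda\}$,
\[
L(\tn)-L(\ts)\leq960\,M\Lambda\,\mathsf e_n+320\,\frac{(\Bo)^2}{\B}\,\frac\Lambda n .
\]
\end{itemize}
\end{corollary}

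The exponent $\gamma$ is the one in \cite{MOBR}, and it is optimal for least-squares \cite{CDV}. The improvement lies in the constants and in the range of validity. For example, for $r=0$, part (a) gives the leading term $640\,\Lc^{2/(\alpha+1)}(\Qc^2/n)^{\alpha/(\alpha+1)}$, which does not involve $R$.

\section{Unbounded Curvature and Lower Bounds}\label{sec:sharp}

Assumption~\ref{a:curv} fails for the exponential and Poisson losses. The next theorem does not use it. By \eqref{eq:compare}, its conditions follow from \eqref{eq:oldcond} up to universal factors. It improves the case $\bias_\la>\rr_\la/2$ of \eqref{eq:old}. In the other case, the constants of \eqref{eq:old} are already universal.

\begin{theorem}[Unbounded curvature]\label{thm:unbounded}
Under Assumptions~\ref{a:iid}--\ref{a:min}, let $0<\la\leq\Bt$ and
\[
n\geq C\,\frac{\Bt}{\la}\log\frac{3\Bt}{\la\delta},\qquad n\geq C\Big(\frac{\df_\la}{\rr_\la^2}+\mm_\la\Lambda\Big).
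\]
Then with probability at least $1-2\delta$,
\[
L(\tn)-L(\ts)\leq1500\,e^{\RT}\big(\ebias_\la^{\,2}+\Var_{\la,\la}\big).
\]
\end{theorem}

Three one-dimensional examples, constructed in App.~\ref{app:lower}, limit further improvement.

\begin{proposition}[Lower bounds]\label{prop:lower}
There are problems with $\hh=\R$ and $K=1$ that satisfy Assumptions~\ref{a:iid}--\ref{a:min} and have the following properties.
\begin{itemize}
\item[(a)] For each $a\geq4$: $\B=1$, $R=2$, $\|\ts\|=a$ and $\Bo=0$. For $\la=2/a$ and every $n$,
\[
L(\tn)-L(\ts)\geq\tfrac1{32}\,\RT\,\bias_\la^2 .
\]
\item[(b)] For each $\la\in(0,1/2]$ and $n\geq1/\la$: $\B=1$, $R=2$, $\ts=0$, $n\geq\mm_\la/72$ and $\Var_{\la,\la}\leq48\Lambda^2$. With probability at least $3/16$,
\[
L(\tn)-L(\ts)\geq\frac1{2\la}=\frac{(\Bo)^2}{32\la n}.
\]
\item[(c)] For each $a\geq2$ and $n\geq1$: $\Bt=R=1$, $\|\ts\|=a$ and $\Bo=0$. For $\la=1$, with probability at least $1/2$,
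\[
L(\tn)-L(\ts)\geq\frac{e^{a}}{4na^2}\,\bias_\la^2 .
\]
\end{itemize}
\end{proposition}

Part (a) shows that the factor $\RT$ in front of $\bias_\la^2$ has the right order. Letting $\la\to0$ in (b) shows that \eqref{eq:main} with $\mu=\la$ fails, whatever its constant, if \eqref{eq:C2} is weakened to $n\geq\mm_\la/72$. The larger variance of Theorem~\ref{thm:basic} is then attained. In (c), take $\delta=1/5$, fix $n\geq C\Lambda$ and let $a\to\infty$. This shows that $e^{\RT}$ in Theorem~\ref{thm:unbounded} cannot be replaced by any multiple of $e^{c\RT}$ with $c<1$. In particular, $\B$ cannot be replaced by $\Bt$ in Theorem~\ref{thm:general}. We do not claim that the logarithms in \eqref{eq:C2} are optimal.

\section{Sketch of the Proof}\label{sec:sketch}

Write $\Ho_z=\nabla^2\ell_z(\ts)$ and $\widehat g=\frac1n\sum_i\nabla\ell_{z_i}(\ts)$. Introduce the Bregman remainder
\[
D_z(h)=\ell_z(\ts+h)-\ell_z(\ts)-\nabla\ell_z(\ts)\cdot h\geq0 .
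\]
Since $\nabla L(\ts)=0$, we have $\E D_Z(h)=L(\ts+h)-L(\ts)$. Moreover,
\begin{equation}\label{eq:expand}
\Ln_\la(\ts+h)-\Ln_\la(\ts)=\frac1n\sum_{i=1}^nD_{z_i}(h)+\frac\la2\|h\|^2+\la\ts\cdot h+\widehat g\cdot h .
\end{equation}
We show that this is nonnegative on a level set of $F(h)=\E D_Z(h)+\frac\la2\|h\|^2$. Convexity then places $\tn-\ts$ inside that level set.

\paragraph{Required tools.}
The first tool is a form of the Cauchy--Schwarz inequality in which $\|h\|_{\Ho_z}^2$ is replaced by $2D_z(h)$. Its error term involves $\nm_z(u)$ and not $\nm_z(h)$, so it remains useful for arbitrarily large $h$.

\begin{proposition}\label{prop:cs}
Under Assumption~\ref{a:gsc}, for all $z$ and all $u,h\in\hh$ with $\nm_z(u)<\infty$,
\[
|u\cdot\Ho_zh|\leq\|u\|_{\Ho_z}\sqrt{2D_z(h)}+\tfrac54\,\nm_z(u)\,D_z(h).
\]
\end{proposition}

The second tool replaces the concentration of the empirical Hessian. Call a convex function $d:\hh\to[0,\infty)$ \emph{$b$-regular} if $d(0)=0$, if $\sqrt{2d}$ is $\sqrt b$-Lipschitz, and if
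\[
\E\,d(h+\sqrt v\,\xi)\leq d(h)+bv/2
\]
for all $h\in\hh$, all $v>0$ and every standard Gaussian vector $\xi$ on a finite-dimensional subspace. Under Assumption~\ref{a:curv}, each $D_z$ is $\B$-regular.

\begin{proposition}\label{prop:iso}
Let $(d_z)$ be $b$-regular functions, measurable in $z$. Let $a>0$ and $\eps,\eta,\delta\in(0,1)$. With probability at least $1-\delta$, for all $h$ with $\|h\|\leq a$,
\[
(1-\eps)^6\,\E d_Z(h)\leq\frac1n\sum_{i=1}^nd_{z_i}(h)+\frac{ba^2}{2}\left(\eta+\frac{30\log(12/\eta)}{\eps^3n}+\frac{\log(2/\delta)}{\eps n}\right).
\]
\end{proposition}

Under \eqref{eq:C1}, it follows that on the chosen level set the first two terms of \eqref{eq:expand} sum to at least $\frac{15}{16}F(h)$.

\paragraph{Bounding the bias term.}
Write $\la\ts=\Ho_\nu u$, so that $\la\ts\cdot h=\E[u\cdot\Ho_Zh]+\nu\,u\cdot h$. Since $\nm(u)\leq1/2$, Proposition~\ref{prop:cs} gives
\[
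|\la\ts\cdot h|\leq\ebias_\la\sqrt{2F(h)}+\tfrac58F(h).
\]

\paragraph{Bounding the variance term.}
Write $\widehat g=\Ho_\mu u$. We do not need $\nm_z(u)$ to be small for all $z$, because the penalty absorbs an exceptional set of probability $O(\la/\B)$. For a fixed $z$, the quantity $\nm_z(u)$ is a maximum of $K$ scalar averages. Their variances involve the operator norm $\sn_\mu$ instead of the trace $\df_\mu$, which explains \eqref{eq:C2}. We obtain
\[
|\widehat g\cdot h|\leq3\sqrt{\Var_{\la,\mu}}\sqrt{2F(h)}+\tfrac1{16}F(h).
\]

\paragraph{Bias-variance decomposition.}
After these subtractions, $\frac14F(h)$ remains in \eqref{eq:expand}. This dominates the square-root terms at the level stated in \eqref{eq:main}. The two linear terms are bounded separately, which is why a large bias affects neither the variance nor the sample size.

\section{Conclusion}

The bias-variance bound for regularized self-concordant losses holds well outside the region where the risk is nearly quadratic. Under bounded curvature, the only cost of a large $\|\ts\|$ is a linear factor in the bias. Well-specified logistic and softmax regression need the same order of sample size as least-squares. It remains open whether $\B/\la$ in \eqref{eq:C1} can be replaced by a maximal leverage score, as it can for the square loss.

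\newpage
\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\ref{app:tools}] Standard inequalities
\item[\ref{app:sc}] Preliminary results on self-concordant losses (Proposition~\ref{prop:cs}, Lemma~\ref{lem:bias})
\item[\ref{app:iso}] The one-sided uniform bound (Proposition~\ref{prop:iso})
\item[\ref{app:main}] Main result (Theorems~\ref{thm:basic}, \ref{thm:general} and \ref{thm:unbounded})
\item[\ref{app:cor}] Explicit bounds (Corollaries~\ref{cor:source}, \ref{cor:glm} and \ref{cor:cap})
\item[\ref{app:lower}] Lower bounds (Proposition~\ref{prop:lower})
\end{itemize}

\section{Standard inequalities}\label{app:tools}

We use the following facts, all of which can be found in \cite{BLM}.

\emph{Bernstein's inequality.} Let $X_1,\dots,X_n$ be i.i.d.\ and centered, with $|X_i|\leq M$ and variance at most $\sigma^2$. With probability at least $1-2e^{-y}$, we have $|\frac1n\sum_iX_i|\leq\sqrt{2\sigma^2y/n}+My/(3n)$.

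\emph{Bousquet's inequality} \cite{Bousquet}. Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in $\hh$, with $\|X_i\|\leq M$ and $\|\E[X_i\otimes X_i]\|\leq\sigma^2$. Put $N=\|\sum_iX_i\|$. With probability at least $1-e^{-y}$,
\begin{equation}\label{eq:bousquet}
N\leq\E N+\sqrt{2y(n\sigma^2+2M\E N)}+\tfrac13My\leq2\E N+\sqrt{2n\sigma^2y}+\tfrac43My .
\end{equation}

\emph{Gaussian concentration.} If $f$ is $1$-Lipschitz and $\xi$ is standard Gaussian, then $f(\xi)$ has variance at most one, and $\Pb(|f(\xi)-\E f(\xi)|>y)\leq2e^{-y^2/2}$.

\emph{Change of measure.} For probability measures $P,Q$ and bounded $f$, we have $\E_Pf\leq\mathrm{KL}(P\|Q)+\log\E_Qe^f$.

We also use the chain rule and the data processing inequality for the mutual information $I(\cdot\,;\cdot)$.

\section{Preliminary results on self-concordant losses}\label{app:sc}

\subsection{Proof of Proposition~\ref{prop:cs}}

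Put $t=\nm_z(u)$. By Assumption~\ref{a:gsc} and polarization,
\[
|\nabla^3\ell_z(\theta)[u,k,k']|\leq\tfrac t2\big(\|k\|^2_{\nabla^2\ell_z(\theta)}+\|k'\|^2_{\nabla^2\ell_z(\theta)}\big).
\]
Replacing $(k,k')$ by $(ck,k'/c)$ and optimizing over $c>0$ gives
\begin{equation}\label{eq:polar}
|\nabla^3\ell_z(\theta)[u,k,k']|\leq t\,\|k\|_{\nabla^2\ell_z(\theta)}\|k'\|_{\nabla^2\ell_z(\theta)} .
\end{equation}
For $y\in[0,1]$, let $\mathbf A_y=\nabla^2\ell_z(\ts+yh)$ and set
\[
p(y)=\|h\|_{\mathbf A_y},\qquad q(y)=\|u\|_{\mathbf A_y},\qquad P(y)=\int_0^yp(s)\,ds .
\]
Taylor's formula gives $D_z(h)=\int_0^1(1-y)p(y)^2dy$.

The third derivative is symmetric, so we may always place $u$ in its first argument. Then \eqref{eq:polar} yields
\[
\Big|\frac{d}{dy}\,u\cdot\mathbf A_yh\Big|\leq t\,p(y)^2,\qquad
\Big|\frac{d}{dy}\,q(y)^2\Big|\leq t\,q(y)p(y).
\]
By the second bound, $(q^2+\eps)^{1/2}$ has derivative at most $tp/2$ for every $\eps>0$. Hence $q(y)\leq q(0)+\frac t2P(y)$. Combining this with the first bound and with $|u\cdot\mathbf A_yh|\leq q(y)p(y)$, we get, for every $y$,
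\[
|u\cdot\Ho_zh|\leq q(0)p(y)+\frac t2P(y)p(y)+t\int_0^yp(s)^2ds .
\]
Integrate against the probability density $2(1-y)$ on $[0,1]$. By Jensen's inequality, the first term contributes at most $q(0)\sqrt{2D_z(h)}$. For the second, integration by parts and the Cauchy--Schwarz inequality give
\[
t\int_0^1(1-y)PP'\,dy=\frac t2\int_0^1P^2dy\leq\frac t2\int_0^1y\int_0^yp(s)^2ds\,dy=\frac t4\int_0^1(1-s^2)p(s)^2ds .
\]
The third term contributes $t\int_0^1(1-s)^2p(s)^2ds$. Since $\frac14(1-s^2)+(1-s)^2\leq\frac54(1-s)$, the last two contributions sum to at most $\frac54tD_z(h)$. \qed

\subsection{Minorants of the Bregman remainder}

The next definition lets us treat bounded and unbounded curvature together.

\begin{definition}
Let $b\geq\Bt$ and $\chi\geq1$. A family $(d_z)$ of $b$-regular functions, measurable in $z$, is a \emph{$(b,\chi)$-minorant} if $d_z\leq D_z$ and, for all $z,u,h$,
\begin{equation}\label{eq:minorant}
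|u\cdot\Ho_zh|\leq\|u\|_{\Ho_z}\sqrt{2\chi\,d_z(h)}+\tfrac54\nm_z(u)\,d_z(h).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:minorant}
(a) Under Assumptions~\ref{a:gsc}--\ref{a:curv}, $(D_z)$ is a $(\B,1)$-minorant.

(b) Under Assumptions~\ref{a:gsc}--\ref{a:min}, the functions $\widetilde D_z(h)=\inf_{k\in\hh}\{D_z(k)+\frac12\|h-k\|_{\Ho_z}^2\}$ form a $(\Bt,2)$-minorant.
\end{lemma}

\begin{proof}
(a) Inequality \eqref{eq:minorant} is Proposition~\ref{prop:cs}. The gradient of $D_z$ is $\B$-Lipschitz, so
\[
0\leq D_z\big(h-\nabla D_z(h)/\B\big)\leq D_z(h)-\|\nabla D_z(h)\|^2/(2\B).
\]
Hence the gradient of $(2D_z+\eps)^{1/2}$ has norm at most $\sqrt\B$. Letting $\eps\to0$ gives the Lipschitz property. By the heat equation, the derivative of $v\mapsto\E D_z(h+\sqrt v\xi)$ is half the expected trace of the Hessian of $D_z$ restricted to the subspace carrying $\xi$. This is at most $\B/2$.

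(b) Let $e_k(h)=D_z(k)+\frac12\|h-k\|^2_{\Ho_z}$. This is jointly convex in $(k,h)$, so $\widetilde D_z$ is convex. Clearly $0\leq\widetilde D_z\leq D_z$. The infimum can be restricted to a countable dense set, which gives measurability. Each $\sqrt{2e_k}$ is $\sqrt{\Bt}$-Lipschitz, and so is their infimum. For each $k$,
\[
\E\widetilde D_z(h+\sqrt v\xi)\leq\E e_k(h+\sqrt v\xi)\leq e_k(h)+\Bt v/2 .
\]
Writing $h=k+(h-k)$ and using Proposition~\ref{prop:cs}, we also have
\begin{align*}
|u\cdot\Ho_zh|&\leq\|u\|_{\Ho_z}\big(\sqrt{2D_z(k)}+\|h-k\|_{\Ho_z}\big)+\tfrac54\nm_z(u)D_z(k)\\
&\leq\|u\|_{\Ho_z}\sqrt{4e_k(h)}+\tfrac54\nm_z(u)e_k(h).
\end{align*}
Take the infimum over $k$ in both displays.
\end{proof}

\subsection{Bounds on the effective bias}\label{app:bias}

Call $\nu\geq\la$ \emph{admissible} if $\nm(\la\Ho_\nu^{-1}\ts)\leq1/2$. The left side is continuous in $\nu$ and tends to zero at infinity, so there is a smallest admissible value. The function $\nu\mapsto\nu\|\ts\|^2_{\Ho_\nu^{-1}}$ is nondecreasing. Therefore every admissible $\nu$ satisfies
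\begin{equation}\label{eq:adm}
\ebias_\la^{\,2}\leq\la\nu\|\ts\|^2_{\Ho_\nu^{-1}}\leq\min\Big\{\la\|\ts\|^2,\ \frac\nu\la\bias_\la^2\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
By \eqref{eq:adm}, it suffices to show that $\nu=\kappa_\la\la$ is admissible. If $\bias_\la\leq\rr_\la/2$, this follows from $\nm(\la\Ho_\la^{-1}\ts)\leq\bias_\la/\rr_\la$. Otherwise $1<2R\,\bias_\la/\sqrt\la\leq2\RT$, so $\kappa_\la>1$, and
\[
\nm(\la\Ho_\nu^{-1}\ts)\leq R\la\|\Ho_\nu^{-1}\ts\|\leq\min\Big\{\frac{\RT}{\kappa_\la},\ \frac{R\,\bias_\la}{\sqrt{\kappa_\la\la}}\Big\}=\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:sourcebias}]
Take $\nu=\la\max\{1,2R\Lc\la^r\}^{1/(1-r)}$. By spectral calculus, $\|\Ho_\nu^{-1}\Ho^r\|\leq\nu^{r-1}$ and $\|\Ho_\nu^{-1/2}\Ho^r\|\leq\nu^{r-1/2}$. The first bound gives $\nm(\la\Ho_\nu^{-1}\ts)\leq R\Lc\la^r(\la/\nu)^{1-r}\leq1/2$. The second, together with \eqref{eq:adm}, gives $\ebias_\la^{\,2}\leq\Lc^2\la\nu^{2r}=\mathsf w_\la\Lc^2\la^{1+2r}$.
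\end{proof}

\section{The one-sided uniform bound}\label{app:iso}

\subsection{A coupling with integrable information}

Observing a vector of the unit ball in Gaussian noise of variance $v$ reveals information at most $1/(2v)$. Integrating this bound over $v$ would cost an extra logarithm. One step of posterior resampling makes the integral telescope.

\begin{lemma}\label{lem:coupling}
Let $X$ take finitely many values in the unit ball of a Euclidean space, and let $v>0$. Set $Y=X+\sqrt v\xi$, draw $X'$ from the conditional law of $X$ given $Y$, and set $W=X'+\sqrt v\xi'$. Here $\xi,\xi'$ are standard Gaussian, and each step uses fresh randomness. Then the pairs $(X,Y)$, $(X',Y)$ and $(X',W)$ have the same law. Moreover, $J(v)=I(Y;W)$ satisfies
\[
\int_0^VJ(v)\,dv\leq\log2\qquad\text{for every }V>0 .
\]
\end{lemma}

\begin{proof}
The equalities in law hold by construction. Let $\iota(v)=I(X;X+\sqrt v\xi)$. This function is nonincreasing and bounded by the entropy of $X$. It also satisfies
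\[
\iota(v)\leq\E\,\mathrm{KL}\big(\mathcal N(X,vI)\,\|\,\mathcal N(0,vI)\big)\leq\frac1{2v}.
\]
Given $X'$, the vectors $Y$ and $W$ are independent with law $\mathcal N(X',vI)$. Their average is a sufficient statistic, so $I(X';(Y,W))=\iota(v/2)$. Conditional independence and the chain rule give
\[
J(v)=I(X';Y)+I(X';W)-I(X';(Y,W))=2\iota(v)-\iota(v/2).
\]
Therefore $\int_0^VJ=2\int_0^V\iota-2\int_0^{V/2}\iota\leq\int_{V/2}^Vdv/v=\log2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iso}}

Set $f_z(h)=(2d_z(ah)/(ba^2))^{1/2}$. This function is $1$-Lipschitz and takes values in $[0,1]$ on the unit ball. By convexity and regularity,
\begin{equation}\label{eq:second}
f_z(h)^2\leq\E f_z(h+\sqrt v\xi)^2\leq f_z(h)^2+v .
\end{equation}
By continuity and separability, it suffices to prove the bound simultaneously over an arbitrary finite subset $S$ of the unit ball, and then to let $S$ increase to a dense set. Gaussian vectors below live on the span of $S$. Put
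\[
\zeta=\sqrt{2\log(12/\eta)},\qquad
\Gamma=n\eta+\frac{9(1+\zeta)^2\log2}{\eps^3}+\frac{\log(2/\delta)}{\eps}.
\]

\paragraph{1) Stability under Gaussian noise.}
The variable $f_z(h+\sqrt v\xi)$ has variance at most $v$. By \eqref{eq:second}, its mean $m\geq0$ satisfies $|m^2-f_z(h)^2|\leq v$, and hence $|m-f_z(h)|\leq\sqrt v$. Gaussian concentration gives, for all fixed $z$ and $h$,
\begin{equation}\label{eq:stable}
\Pb\big(|f_z(h+\sqrt v\xi)-f_z(h)|>(1+\zeta)\sqrt v\big)\leq\eta/6 .
\end{equation}

\paragraph{2) A claim for a fixed double sample.}
Fix $2n$ points $z_{i,0},z_{i,1}$, $1\leq i\leq n$. For $\omega\in\{0,1\}^n$, define
\[
\Psi(\omega,h)=\sum_{i=1}^n\Big[(1-\eps)^5f_{z_{i,1-\omega_i}}(h)^2-f_{z_{i,\omega_i}}(h)^2\Big].
\]
Let $A=\{\omega:\max_{h\in S}\Psi(\omega,h)>\Gamma\}$. Let $q=U(A)$, where $U$ is the uniform law on $\{0,1\}^n$. We claim that $q\leq\delta/2$.

Assume $q>0$. Draw $\omega$ uniformly from $A$, and choose $X=X(\omega)\in S$ with $\Psi(\omega,X)>\Gamma$. For a threshold $\tau>0$, define the counts
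\[
N_\tau(h)=\#\{i:f_{z_{i,\omega_i}}(h)>\tau\},\qquad
N'_\tau(h)=\#\{i:f_{z_{i,1-\omega_i}}(h)>\tau\}.
\]

\paragraph{3) One threshold.}
Fix $\tau\in(0,1)$. Construct $Y,X',W$ from $X$ as in Lemma~\ref{lem:coupling}, with
\[
v=v(\tau)=\frac{\eps^2\tau^2}{9(1+\zeta)^2}.
\]
For a fixed vector $w$, and with $\omega$ distributed according to $U$, we have
\[
\E_U\exp\big(\eps[(1-\eps)N'_\tau(w)-N_\tau(w)]\big)\leq1 .
\]
Indeed, the expectation factorizes over $i$, and each factor equals $1$, $e^{-\eps^2}$ or $\frac12(e^{\eps-\eps^2}+e^{-\eps})$. The last is at most one because $e^{-\eps}\leq1-\eps+\eps^2/2$ and $e^{\eps-\eps^2}\leq1+\eps-\eps^2/2$.

The divergence of the actual law of $(\omega,W)$ from $U\otimes P_W$ is $I(\omega;W)+\log(1/q)$. Since $\omega\to Y\to W$ is a Markov chain, $I(\omega;W)\leq J(v)$. The change of measure inequality gives
\[
\E\big[(1-\eps)N'_\tau(W)-N_\tau(W)\big]\leq\frac{J(v)+\log(1/q)}{\eps}.
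\]
Now apply \eqref{eq:stable} to the three pairs of Lemma~\ref{lem:coupling}. For each of the $2n$ fixed points $z$, this gives $\Pb(|f_z(W)-f_z(X)|>\eps\tau)\leq\eta/2$. The expected number of points where this happens is at most $n\eta$. At every other point, $f_z(X)>(1+\eps)\tau$ implies $f_z(W)>\tau$, which in turn implies $f_z(X)>(1-\eps)\tau$. Hence
\begin{equation}\label{eq:level}
\E\big[(1-\eps)N'_{(1+\eps)\tau}(X)-N_{(1-\eps)\tau}(X)\big]\leq n\eta+\frac{J(v(\tau))+\log(1/q)}{\eps}.
\end{equation}

\paragraph{4) Integration over thresholds.}
For $f\in[0,1]$,
\[
\int_0^1\mathbf 1_{f>(1+\eps)\tau}\,2\tau\,d\tau=\frac{f^2}{(1+\eps)^2}\geq(1-\eps)^2f^2,\qquad
\int_0^1\mathbf 1_{f>(1-\eps)\tau}\,2\tau\,d\tau\leq\frac{f^2}{(1-\eps)^2}.
\]
Integrate \eqref{eq:level} against $2\tau\,d\tau$ on $(0,1)$. The left side is at least $(1-\eps)^{-2}\E\Psi(\omega,X)>\Gamma$. On the right side, change variables from $\tau$ to $v$ and apply Lemma~\ref{lem:coupling}. We obtain
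\[
\Gamma<n\eta+\frac{9(1+\zeta)^2\log2}{\eps^3}+\frac{\log(1/q)}{\eps}.
\]
Thus $q<\delta/2$, which proves the claim.

\paragraph{5) Symmetrization.}
Write $m(h)=n\E f_Z(h)^2$. Let $\Omega$ be the event that some $h\in S$ satisfies
\[
(1-\eps)^6m(h)>\sum_if_{z_i}(h)^2+\Gamma+\frac1{4\eps}.
\]
On $\Omega$, select such an $h$, and draw an independent sample $z_1',\dots,z_n'$. Given the first sample, $\sum_if_{z_i'}(h)^2$ has mean $m(h)$ and variance at most $m(h)$. By Cantelli's inequality, with conditional probability at least $1/2$ it is at least
\[
m(h)-\sqrt{m(h)}\geq(1-\eps)m(h)-\frac1{4\eps}.
\]
In that case $\sum_i[(1-\eps)^5f_{z_i'}(h)^2-f_{z_i}(h)^2]>\Gamma$. The law of the double sample is invariant under swaps of $z_i$ and $z_i'$. By the claim, the probability that this inequality holds for some $h\in S$ is at most $\delta/2$. Hence $\Pb(\Omega)\leq\delta$.

Finally, $\zeta\geq2$ gives $9(1+\zeta)^2\log2+\frac14\leq30\log(12/\eta)$. Multiplying by $ba^2/(2n)$ completes the proof. \qed

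\section{Main result}\label{app:main}

In this section Assumptions~\ref{a:iid}--\ref{a:min} hold and $(d_z)$ is a $(b,\chi)$-minorant. We write
\[
d(h)=\E d_Z(h),\qquad F(h)=d(h)+\frac\la2\|h\|^2 .
\]
The function $F$ is continuous and $F(0)=0$. Conditions \eqref{eq:C1} and \eqref{eq:C2} are read with $b$ in place of $\B$.

\subsection{Analytic bound}

\begin{lemma}\label{lem:linear}
Let $w\in\hh$, $\mu\geq\la$ and $c\geq0$. Put $u=\Ho_\mu^{-1}w$ and $p=\rho\{z:\nm_z(u)>c\}$. For every $h\in\hh$,
\[
|w\cdot h|\leq\Big(1+\frac{pb}{\la}\Big)\sqrt{\frac\mu\la}\ \|w\|_{\Ho_\mu^{-1}}\sqrt{2\chi F(h)}+\frac54\,c\,F(h).
\]
\end{lemma}

\begin{proof}
We have $w\cdot h=\E[u\cdot\Ho_Zh]+\mu\,u\cdot h$. Where $\nm_z(u)\leq c$, use \eqref{eq:minorant}. Elsewhere, use $\|\Ho_z\|\leq b$. The Cauchy--Schwarz inequality in $L^2(\rho)$ then gives
\[
|w\cdot h|\leq\|u\|_{\Ho}\sqrt{2\chi d(h)}+(\mu+pb)\|u\|\|h\|+\tfrac54c\,d(h).
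\]
The first two terms are at most $(1+pb/\la)\sqrt{\mu/\la}$ times
\[
\|u\|_\Ho\sqrt{2\chi d(h)}+\sqrt\mu\|u\|\cdot\sqrt\la\|h\|\leq\|u\|_{\Ho_\mu}\sqrt{2\chi F(h)} .
\]
It remains to note that $\|u\|_{\Ho_\mu}=\|w\|_{\Ho_\mu^{-1}}$.
\end{proof}

\subsection{Concentration of the Newton step}

\begin{lemma}\label{lem:noise}
Suppose that $0<\la\leq b$ and that $\mu\geq\la$ satisfies \eqref{eq:C2}. With probability at least $1-2\delta/3$, for all $h\in\hh$,
\[
|\widehat g\cdot h|\leq3\sqrt{\Var_{\la,\mu}}\sqrt{2\chi F(h)}+\tfrac1{16}F(h).
\]
\end{lemma}

\begin{proof}
\textbf{1)} The vectors $\Ho_\mu^{-1/2}\nabla\ell_{z_i}(\ts)$ are centered and bounded by $\Bo/\sqrt\mu$. Their covariance operator has trace $\df_\mu$ and norm $\sn_\mu$. By \eqref{eq:bousquet}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:gnorm}
\|\widehat g\|_{\Ho_\mu^{-1}}\leq2\sqrt{\frac{\df_\mu}{n}}+\sqrt{\frac{2\sn_\mu\Lambda}{n}}+\frac{4\Bo\Lambda}{3\sqrt\mu\,n}.
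\end{equation}
By the Cauchy--Schwarz inequality, this implies $\frac\mu\la\|\widehat g\|^2_{\Ho_\mu^{-1}}\leq\frac{70}{9}\Var_{\la,\mu}$.

\textbf{2)} Let $u=\Ho_\mu^{-1}\widehat g$ and $p=\rho\{z:\nm_z(u)>1/20\}$. We show that $p\leq\la/(16b)$, except on a further event of probability at most $\delta/3$.

Suppose first that the minimum in \eqref{eq:C2} is its first entry. Then \eqref{eq:gnorm} gives
\[
\nm(u)\leq\frac{\|\widehat g\|_{\Ho_\mu^{-1}}}{\rr_\mu}\leq\frac{2+\sqrt2}{\sqrt C}+\frac4{3C}\leq\frac1{20},
\]
so $p=0$.

Otherwise $K<\infty$ and $n\geq C\mm_\mu\log\frac{3Kb}{\la\delta}$. Put $y=\log\frac{96Kb}{\la\delta}\leq3\log\frac{3Kb}{\la\delta}$. Fix $z$ and $g\in\varphi(z)$. Then $g\cdot u$ is the average of the centered variables $g\cdot\Ho_\mu^{-1}\nabla\ell_{z_i}(\ts)$. Their variance is at most $\sn_\mu/\rr_\mu^2\leq\mm_\mu$, and they are bounded by $\Bo/(\sqrt\mu\,\rr_\mu)\leq\mm_\mu$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
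\[
|g\cdot u|\leq\sqrt{6/C}+1/C\leq1/20 .
\]
A union bound over $\varphi(z)$ and Fubini's theorem give $\E p\leq2Ke^{-y}=\la\delta/(48b)$. By Markov's inequality, $\Pb(p>\la/(16b))\leq\delta/3$.

\textbf{3)} Apply Lemma~\ref{lem:linear} with $w=\widehat g$ and $c=1/20$, and use $\frac{17}{16}\sqrt{70/9}\leq3$.
\end{proof}

\subsection{Final results}\label{app:final}

\begin{proposition}\label{prop:master}
Under \eqref{eq:C1} and \eqref{eq:C2}, with probability at least $1-\delta$,
\[
F(\tn-\ts)\leq\mathcal E:=320\chi\big(\ebias_\la^{\,2}+\Var_{\la,\mu}\big).
\]
\end{proposition}

\begin{proof}
If $\mathcal E=0$, then $\ts=0$ and $\Bo=0$, so $\tn=0$. Assume now that $\mathcal E>0$.

\textbf{1)} Apply Proposition~\ref{prop:iso} with $a^2=2\mathcal E/\la$, $\eps=1/200$, $\eta=\la/(100b)$ and $\delta/3$ in place of $\delta$. Both $\log(12/\eta)$ and $\log(6/\delta)$ are at most $4\log\frac{3b}{\la\delta}$. By \eqref{eq:C1}, the additive term in that proposition is at most
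\[
\mathcal E\Big(\frac1{100}+\frac{120\cdot200^3+800}{C}\Big)\leq0.03\,\mathcal E .
\]
Also $(1-\eps)^6\geq0.97$, and $F(h)=\mathcal E$ implies $\|h\|\leq a$. Since $D_z\geq d_z$, with probability at least $1-\delta/3$,
\[
\frac1n\sum_{i=1}^nD_{z_i}(h)+\frac\la2\|h\|^2\geq0.94\,\mathcal E\geq\frac{15}{16}\mathcal E\qquad\text{whenever }F(h)=\mathcal E .
\]

\textbf{2)} Apply Lemma~\ref{lem:linear} with $w=\la\ts$, $c=1/2$, and the number $\nu$ of Definition~\ref{def:ebias} in place of $\mu$. Here $p=0$, so
\[
|\la\ts\cdot h|\leq\ebias_\la\sqrt{2\chi F(h)}+\tfrac58F(h).
\]

\textbf{3)} Insert these two bounds and Lemma~\ref{lem:noise} into \eqref{eq:expand}. With probability at least $1-\delta$, every $h$ with $F(h)=\mathcal E$ satisfies
\begin{align*}
\Ln_\la(\ts+h)-\Ln_\la(\ts)&\geq\frac{\mathcal E}{4}-\Big(\ebias_\la+3\sqrt{\Var_{\la,\mu}}\Big)\sqrt{2\chi\mathcal E}\\
&\geq\frac{\mathcal E}{4}-\sqrt{20\chi\big(\ebias_\la^{\,2}+\Var_{\la,\mu}\big)\mathcal E}=0 .
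\end{align*}
Suppose that $F(\tn-\ts)>\mathcal E$ on this event. By continuity, $F(h)=\mathcal E$ for some $h=s(\tn-\ts)$ with $s\in(0,1)$. Strict convexity and the optimality of $\tn$ give $\Ln_\la(\ts+h)<\Ln_\la(\ts)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Proposition~\ref{prop:master} to the $(\B,1)$-minorant $(D_z)$. Then $F(\tn-\ts)$ is the left side of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
By \eqref{eq:trivial}, both $\mm_\mu$ and $\df_\mu/\rr_\mu^2$ tend to zero as $\mu\to\infty$. So \eqref{eq:C2} holds for some $\mu\geq\la$. Since $1\leq\Lambda\leq n$, \eqref{eq:trivial} also gives $\Var_{\la,\mu}\leq3(\Bo)^2\Lambda/(\la n)$. Apply Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
We use the $(\Bt,2)$-minorant $d_z=\widetilde D_z$ and take $\mu=\la$.

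\textbf{1)} Let $h\in\hh$ and $T=\nm(h)$. Taking $u=h$ in \eqref{eq:minorant} gives
\[
\|h\|_{\Ho_z}^2\leq\tfrac12\|h\|_{\Ho_z}^2+(2+\tfrac54T)\,d_z(h).
\]
Averaging over $z$ and using $T\leq\|h\|_{\Ho_\la}/\rr_\la$, we get
\begin{equation}\label{eq:T}
\|h\|^2_{\Ho_\la}\leq(4+\tfrac52T)F(h),\qquad \frac{T^2}{4+\frac52T}\leq\frac{F(h)}{\rr_\la^2}.
\end{equation}
By Assumption~\ref{a:gsc} and Gronwall's lemma, $\nabla^2\ell_z(\ts+yh)[h,h]\leq e^{yT}\|h\|^2_{\Ho_z}$ for $y\in[0,1]$. Taylor's formula then yields
\begin{equation}\label{eq:exp}
L(\ts+h)-L(\ts)\leq\|h\|_\Ho^2\sum_{k\geq0}\frac{T^k}{(k+2)!}\leq2e^TF(h).
\end{equation}
The last step uses \eqref{eq:T} and a termwise comparison of the power series.

\textbf{2)} Let $\bar\theta$ minimize $\frac1n\sum_i\ell_{z_i}(\theta)+\frac\la2\|\theta-\ts\|^2$. Then $\bar\theta-\ts$ is the estimator \eqref{eq:erm} for the translated losses $\ell_z(\ts+\cdot)$. Their risk is minimized at $0$, so their effective bias vanishes. The function $F$ and all other quantities are unchanged. By Proposition~\ref{prop:master}, with probability at least $1-\delta$,
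\[
F(\bar\theta-\ts)\leq640\,\Var_{\la,\la}.
\]
The second condition on $n$ gives $\Var_{\la,\la}/\rr_\la^2\leq1/C+1/C^2$. By \eqref{eq:T}, it follows that $\nm(\bar\theta-\ts)\leq1/10$.

\textbf{3)} The points $\tn$ and $\bar\theta$ are the images of $0$ and $\ts$ under the proximal map of $\frac1{\la n}\sum_i\ell_{z_i}$. Proximal maps are nonexpansive, so $\|\tn-\bar\theta\|\leq\|\ts\|$. Hence $\nm(\tn-\ts)\leq\RT+1/10$. Apply Proposition~\ref{prop:master} to the original losses and use \eqref{eq:exp}. The result follows from a union bound and $1280\,e^{1/10}\leq1500$.
\end{proof}

\section{Explicit bounds}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The choice of $\la$ gives $\Lc^2\la^{1+2r}=(\Bo)^2/(\la n)=\Lc^{2(1-\gamma)}(\Bo)^{2\gamma}n^{-\gamma}$. Combine Theorem~\ref{thm:basic} with \eqref{eq:sourcebias}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
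For both losses $\Bo\leq R$, and we may take $\B=R^2$. Since the model is well-specified, $\Go=\Ho$. Thus $\df_\la=\Tr(\Ho\Ho_\la^{-1})$, $\sn_\la\leq1$ and $\mm_\la\leq2R^2/\la$. The condition on $n$ therefore implies \eqref{eq:C1}, and \eqref{eq:C2} with $\mu=\la$. It also gives $\Var_{\la,\la}\leq(\df_\la+2\Lambda)/n$. Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:bias}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
The choice of $\la$ gives $\Lc^2\la^{1+2r}=\Qc^2\la^{-1/\alpha}/n=\mathsf e_n$. Part (a) follows from Theorem~\ref{thm:general} and \eqref{eq:sourcebias}.

For (b), take $\mu=\la M^{\alpha/(\alpha+1)}$. Then
\[
\frac{\sn_\mu}{\rr_\mu^2}\leq\frac{\df_\mu}{\rr_\mu^2}\leq R^2\Qc^2\mu^{-1-1/\alpha}=\frac{nR^2\Lc^2\la^{2r}}{M}\leq\frac{n}{4C\Lambda},
\qquad
\frac{\Bo}{\sqrt\mu\,\rr_\mu}\leq\frac{R\Bo}{\la}\leq\frac n{2C\Lambda}.
\]
These bounds imply \eqref{eq:C2}. Moreover, $\frac\mu\la\df_\mu/n\leq(\mu/\la)^{1-1/\alpha}\mathsf e_n\leq M\mathsf e_n$. Hence
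\[
\Var_{\la,\mu}\leq2M\Lambda\,\mathsf e_n+\frac{(\Bo)^2\Lambda}{\B n}.
\]
Finally $\ebias_\la^{\,2}\leq\mathsf w_\la\mathsf e_n\leq M\mathsf e_n$, and Theorem~\ref{thm:general} gives the result.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The function $\psi=\log\cosh$ satisfies $0<\psi''\leq1$, $|\psi'''|\leq2\psi''$ and $\psi(t)\geq|t|-\log2$.

\textbf{(a)} Let $\ell_z(\theta)=\psi(\theta-a)$ for every $z$, with $\varphi(z)=\{2\}$. Then $\ts=a$, $\Ho=1$, $\Bo=0$ and $\bias_\la^2\leq\la^2a^2=4$. The optimality condition is $\la\tn=\tanh(a-\tn)$, which gives $\tn\leq1/\la=a/2$. The excess risk is therefore at least
\[
a/2-\log2\geq a/4\geq\RT\,\bias_\la^2/32 .
\]

\textbf{(b)} Let $\ell_z(\theta)=\psi(\theta)-z\theta$, with $\varphi(z)=\{2\}$ and $Z$ uniform on $\{\pm4\sqrt n\}$. Then $L=\psi$, $\ts=0$, $\Bo=4\sqrt n$, $\sn_\la=\df_\la\leq16n$ and $1/\rr_\la\leq2$. Since $\la n\geq1$,
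\[
\mm_\la\leq64n+8\sqrt{n/\la}\leq72n,\qquad \Var_{\la,\la}\leq16(1+\Lambda+\Lambda^2)\leq48\Lambda^2 .
\]
The sample mean $\bar z$ satisfies $\E\bar z^2=16$ and $\E\bar z^4\leq3\cdot16^2$. By the Paley--Zygmund inequality, $|\bar z|\geq2$ with probability at least $3/16$. On this event, the equation $\tanh\tn+\la\tn=\bar z$ gives $|\tn|\geq1/\la$. The excess risk is then at least $1/\la-\log2\geq1/(2\la)$.

\textbf{(c)} Let $Z$ be a Bernoulli variable with mean $1/(2n)$, and let $\ell_z(\theta)=z(e^{a-\theta}+\theta)$, with $\varphi(z)=\{1\}$. Then $\ts=a$, $\Bt=1$, $\Bo=0$ and $\bias_1^2\leq a^2$. With probability at least $1/2$ all observations are zero, in which case $\tn=0$. The excess risk is then
\[
\frac{e^a-1-a}{2n}\geq\frac{e^a}{4n}\geq\frac{e^a}{4na^2}\,\bias_1^2 .\qedhere
\]
\end{proof}

\end{document}
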